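# Momentum in Hyperbolic Space: What Goes Around Stays Around

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, Nesterov's flow with friction $3/t$ minimizes convex functions at the rate $R^2/t^2$, where $R$ is the initial distance to a minimizer. On negatively curved manifolds, the standard guarantee multiplies both the friction and the rate by a curvature factor $\zeta$. We show that this dependence on curvature is necessary.

With curvature-independent friction, the flow on the hyperbolic plane can need time exponential in $\zeta$ to reduce its error by a constant factor. In high dimension its worst-case error decays only like $t^{-O(1/\zeta)}$, so no dimension-free $1/t^2$ bound holds. No friction law, adaptive or not, improves on $\zeta R^2/t^2$. The functions behind this last result also give a lower bound of order $\zeta LR^2/N^2$ for every deterministic method that makes $N$ first-order queries to an $L$-smooth objective.

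## 1 Introduction

Several learning problems, including covariance estimation and the computation of Fréchet means, are convex along the geodesics of a nonpositively curved manifold. Much work has gone into carrying Nesterov's acceleration over to this setting. We normalize the curvature to lie in $[-1,0]$ and write $\zeta=R\coth R$, which is of order $R$ when $R\ge1$.

One line of work designs algorithms. Zhang and Sra (2018) obtained acceleration near the minimizer, and Ahn and Sra (2020) obtained it after a burn-in phase. The global rates of Kim and Yang (2022) and Martínez-Rubio and Pokutta (2023) lose powers of $\zeta$.

A second line studies the flow of Su, Boyd and Candès (2016), in which a particle moves in the potential $f$ with friction $v/t$. Alimisis, Orvieto, Bécigneul and Lucchi (2020) proved the rate $O(\zeta R^2/t^2)$ for $v=1+2\zeta$, with $\zeta$ computed from a region containing the trajectory. For smaller $v$, Natu, Castera, Fadili and Ochs (2023) proved the rate $t^{-2v/(1+2\zeta)}$. Gradient flow, in contrast, has the rate $R^2/(2t)$ whatever the curvature. We know of no lower bound showing that momentum has to pay for curvature in these ways.

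A third line proves query lower bounds. Hamilton and Moitra (2021), for noisy oracles, and Criscitiello and Boumal (2022), for exact ones, showed that about $\zeta$ queries are needed, up to logarithms. For accuracy $\epsilon LR^2$, Criscitiello and Boumal (2023) added a term that is at most the Euclidean complexity $1/\sqrt\epsilon$. They conjectured that curvature in fact multiplies the Euclidean complexity, as it does in the upper bound $\tilde O(\sqrt{\zeta/\epsilon})$.

**Symmetries.** Our constructions use the isometries of hyperbolic space. For a rotationally symmetric Euclidean loss, Głuch and Urbanke (2021) derived the law by which angular momentum decays along Nesterov's flow. Ryu (2026) created angular momentum with a one-sided perturbation of a radial function, in order to construct Euclidean trajectories of infinite length. We use both devices.

A hyperbolic circle of radius $r$ has length of order $e^r$. A particle can therefore hold exponentially large angular momentum with little kinetic energy, and it cannot approach the center until friction has removed that momentum. A second symmetry, dilation, converts digits of Euclidean precision into hyperbolic distance.

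**Our contribution.** The table summarizes our four lower bounds.

| Method | Dimension | Lower bound |
|---|---|---|
| Friction $v/t$ (Theorem 1) | $2$ | time $e^{R/(3v)}$ to divide the error by $3$ |
| Friction $v/t$ (Theorem 2) | grows with $T$ | relative error $T^{-4v\ln(14v)/R}$ at arbitrarily large times $T$ |
| Any friction law (Theorem 3) | $O(R)$ | error $\Omega(\zeta R^2/T^2)$ up to time $T$ |
| Any deterministic first-order method (Theorem 4) | $4N+3$ | error $\Omega(\zeta LR^2/N^2)$ for $N\ge R/7$ |

For fixed $v$, the exponent in Theorem 2 has the same order in $R$ as the upper bound of Natu et al. Theorem 3 shows that the flow of Alimisis et al. is optimal up to a universal constant. Theorem 4 gives the multiplicative bound $\Omega(\sqrt{\zeta/\epsilon})$ with no logarithmic loss.

## 2 Setup And Conservation Laws

### 2.1 Hyperbolic space

We work on
$$\mathbb H^d=\{(X_0,\dots,X_d): X_0>0,\ X_0^2-X_1^2-\dots-X_d^2=1\}.$$
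Let $o=(1,0,\dots,0)$, and let $r$ be the distance to $o$, so that $X_0=\cosh r$. Each coordinate plane through $o$ is totally geodesic and has the polar metric $dr^2+\sinh^2r\,d\theta^2$.

*Convex* means geodesically convex. A function is *$L$-smooth* if its Riemannian Hessian has norm at most $L$. We write $f^*$ for the minimum of $f$.

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,\infty)$ with
$$\psi(u)=0\ \ (u\le1),\qquad \psi(u)=u-\tfrac32\ \ (u\ge2),\qquad 0\le\psi''\le2 .$$

**Observation 1.** *Let $\rho$ be the distance to a point or a totally geodesic subspace, or the signed distance to a hyperplane. For $M>0$, the function $\psi(M\rho)$ is $C^\infty$ and convex, with bounded Hessian. For $M=1$ it is $1$-Lipschitz and $2$-smooth.*

Indeed, where $\rho>0$, the Hessian of $\rho$ vanishes along $\nabla\rho$, and its other eigenvalues are $\tanh\rho$ or $\coth\rho$.

### 2.2 The dynamics

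A *friction* is a nonnegative, locally integrable function $\gamma$ on $(0,\infty)$. We study
$$\nabla_t\dot x+\gamma(t)\dot x+\nabla f(x)=0,\qquad x(0)=x_0,\quad \dot x(0)=0. \tag{1}$$
*Nesterov's flow* is the case $\gamma=v/t$.

Write $V=\|\dot x\|$, and let $\Gamma$ be an antiderivative of $\gamma$. Then (1) is the Euler–Lagrange equation of $e^{\Gamma}(V^2/2-f)$. We need three of its properties.

*Energy.* The quantity $E=V^2/2+f-f^*$ satisfies
$$-2\gamma E\le \dot E=-\gamma V^2\le0. \tag{2}$$

*Time scaling.* If $x(t)$ solves (1), then $x(ct)$ solves it for the function $c^2f$ and the friction $c\gamma(ct)$. This leaves $v/t$ unchanged.

*Planar motion.* The angular momentum $J=\sinh^2r\,\dot\theta$ satisfies $|J|\le V\sinh r$. The Euler–Lagrange equations in $\theta$ and $r$ are
$$\frac{d}{dt}\big(e^\Gamma J\big)=-e^\Gamma\partial_\theta f, \tag{3}$$
$$\ddot r+\gamma\dot r=J\dot\theta\coth r-\partial_rf. \tag{4}$$

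### 2.3 The upper bound

For comparison we recall the Lyapunov argument of Alimisis et al., in a form that needs no assumption on the trajectory.

**Proposition 1.** *Let $f$ be smooth and convex on $\mathbb H^d$, with a minimizer $x^*$ within distance $R\ge1$ of $x_0$. For $v=3+4R$, Nesterov's flow satisfies $f(x(t))-f^*\le6R^3/t^2$.*

*Proof.* Place $x^*$ at $o$, and put $\Phi=r^2/2$ and
$$\mathcal E=t^2E+2t\dot\Phi+2(v-1)\Phi .$$
Convexity gives $f-f^*\le\langle\nabla f,\nabla\Phi\rangle$, and $\operatorname{Hess}\Phi\preceq(1+r)I$. Hence $\dot{\mathcal E}\le(3+2r-v)tV^2$, which is nonpositive while $r\le2R$. Since $|\dot\Phi|\le rV$, during this time
$$t^2(f-f^*)+(v-3)r^2\le\mathcal E\le(v-1)R^2 .$$
Thus $r^2\le\frac32R^2$, so $r$ never reaches $2R$. The claim follows from $v-1\le 6R$. ∎

## 3 Rotation Symmetry Leads To Exponential Slowdown

**Symmetry.** The function $\psi(r)$ on $\mathbb H^2$ is invariant under rotations, whose generator is $\partial_\theta$. A particle released from rest would fall straight to the center, so we add a sideways push.

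Let $\sigma$ be the signed distance to the diagonal,
$$\sinh\sigma=\frac{X_1-X_2}{\sqrt2}=\sinh r\,\sin(\pi/4-\theta),$$
and set
$$f=\psi(r)+\psi(\sigma). \tag{5}$$
Let $x_0$ be the point of the positive quadrant with $r=R$ and $\sigma=3$. The function $f$ is convex, $2$-Lipschitz and $4$-smooth. Also $f^*=f(o)=0$ and $f(x_0)=R$.

**Conserved Quantity.** For Nesterov's flow, (3) reads
$$\frac{d}{dt}(t^vJ)=t^v\,\psi'(\sigma)\,\frac{\sinh r\,\cos(\pi/4-\theta)}{\cosh\sigma}. \tag{6}$$
So $t^vJ$ is nondecreasing in the positive quadrant, and it is constant where $\sigma\le1$.

**Theorem 1.** *There is a universal $R_0$ such that, for $R\ge R_0$ and $1\le v\le R$, Nesterov's flow on (5) satisfies*
$$f(x(t))-f^*\ge\tfrac13\big(f(x_0)-f^*\big)\qquad\text{for all } t\le e^{R/(3v)} .$$

*Proof.* Since $\|\nabla f\|\le2$, we have $V\le2t$, so the particle moves a distance of at most $1$ during $[0,1]$. On that interval $2\le\sigma\le4$ and $r\ge R-1$. For large $R$, the right side of (6) is then at least $t^ve^{R-6}$. As long as the particle remains in the positive quadrant, it follows that
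$$J(t)\ge\frac{e^{R-6}}{(v+1)\,t^v}\qquad(t\ge1). \tag{7}$$
By (2), $V\le\sqrt{2R}$. For $1\le t\le e^{R/(3v)}$ we obtain
$$\sinh r\ge \frac JV\ge\frac{e^{2R/3-6}}{(R+1)\sqrt{2R}}\ge\sinh(R/2).$$

Since $|\dot\theta|\le V/\sinh r$, the angle has changed by at most $\sqrt{2R}\,e^{R/3}/\sinh(R/2)$. As $R\to\infty$, this tends to $0$ and $\theta(0)$ tends to $\pi/4$. So the particle does not leave the quadrant before time $e^{R/(3v)}$. Until then $f\ge\psi(R/2)\ge R/3$. ∎

**Implications.** Gradient flow reaches a third of the initial error on this function in time $O(R)$. Nesterov's flow with the usual $v=3$ needs time at least $e^{R/9}$. A guarantee $f-f^*\le\operatorname{poly}(R)/t^2$ requires $v=\Omega(R/\log R)$.

## 4 Reflections Lead To The Loss Of Dimension-Free Acceleration

Theorem 1 leaves room for a bound $C/t^2$ with a very large constant $C$. We now rule this out for constants independent of the dimension, by renewing the angular momentum in unused coordinates.

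**Theorem 2.** *For every $v\ge1$ there is an $R_0(v)$ such that the following holds for $R\ge R_0(v)$. There are arbitrarily large times $T$, each with a dimension $d$ and a $C^\infty$ convex function $f$ on $\mathbb H^d$ with bounded Hessian, such that:*

- *$f$ has a minimizer at distance $R$ from $x_0$, and $f(x_0)-f^*=R$;*
- *Nesterov's flow stays within distance $R+2$ of this minimizer during $[0,T]$;*
- *$f(x(T))-f^*\ge R\,T^{-p}$, where $p=4v\ln(14v)/R$.*

We first show that certain paths with instantaneous reflections are limits of true trajectories. We then construct a slow path of this kind.

### 4.1 Billiard paths

Let $e_j$ denote the $j$-th coordinate direction, as well as the corresponding ray from $o$. Let $Q_j$ be the planar quadrant between $e_j$ and $e_{j+1}$, with the angle $\theta$ measured from $e_j$.

**Definition 1.** A *billiard path* is a continuous curve on $[0,T]$ that passes through $Q_1,\dots,Q_{d-1}$ in order. It comes with *slopes* $1=g_1\ge\dots\ge g_{d-1}>0$ and satisfies the following rules.

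1. In $Q_1$ it is the trajectory of Section 3. If it reaches $e_2$, it does so at radius at least $1$. In $Q_j$, for $j\ge2$, it follows Nesterov's flow for $g_j\psi(r)$ with $J>0$.
2. When it passes from one quadrant to the next, its speed is preserved and $\dot r$ strictly decreases.
3. If $g_j<g_{j-1}$, its part in $Q_j$ lies in $\{r<1\}$.

**Lemma 1.** *For every billiard path there are $C^\infty$ convex functions $f_M\ge0$ on $\mathbb H^d$, each with bounded Hessian, such that $f_M(o)=0$ and $f_M(x_0)=R$. As $M\to\infty$, their trajectories $x_M$ converge uniformly to the path, and*
$$\liminf_M f_M(x_M(T))\ge g_{d-1}\psi(r(T)).$$

*Proof.* **The potential.** Put $g_d=0$. Define $\rho_j\ge0$ by $\sinh^2\rho_j=X_1^2+\dots+X_j^2$, so that $\rho_j$ is the distance to a coordinate subspace. Let
$$U=\psi(\sigma)+\sum_{j=2}^d(g_{j-1}-g_j)\,\psi(\rho_j),\qquad \sinh\sigma=\frac{X_1-X_2}{\sqrt2}.$$
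This function is convex by Observation 1.

On $Q_i$, the terms with $j<i$ vanish together with their gradients. By rule 3, so does the term $j=i$ along the path. For $j>i$, the functions $\psi(\rho_j)$ and $\psi(r)$ have the same value and gradient on $Q_i$. Finally, $\sigma\le0$ on $Q_i$ for $i\ge2$. Hence, between reflections, the path solves (1) for $U$.

**The mirrors.** Suppose the path meets $e_j$ at radius $r_j$, where the outward unit vector is $n$. Write its incoming and outgoing velocities as
$$w^-=\dot r^-n-\alpha e_{j-1},\qquad w^+=\dot r^+n+\beta e_{j+1}.$$
Here $\alpha,\beta>0$ and $\delta:=\dot r^--\dot r^+>0$. The speeds agree, so $w^+$ is the mirror image of $w^-$ in the hyperplane through this point with normal $w^+-w^-$. That hyperplane is the zero set of
$$m_j(X)=\alpha X_{j-1}+\beta X_{j+1}+\delta\,(X_0\sinh r_j-X_j\cosh r_j).$$

We claim that $m_j>0$ at $o$ and along the whole path, except at this one reflection. At $o$, and on the path outside $Q_{j-1}\cup Q_j$, this holds because $X_j=0$ and all coordinates are nonnegative.

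In $Q_j$, regard $y=\coth r$ as a function of $\theta$. Equations (3) and (4) give the hyperbolic form of Binet's equation:
$$y'=-\frac{\dot r}{J},\qquad y''+y=\frac{g_j\psi'(r)\sinh^2r}{J^2}\ge0 .$$
Therefore $y(\theta)\ge y(0)\cos\theta+y'(0)\sin\theta$ on $[0,\pi/2]$, where $y'(0)=-\dot r^+/(\beta\sinh r_j)$. For $\theta>0$ we get
$$\frac{m_j}{\sinh r}=\beta\sin\theta+\delta\sinh r_j\,\big(y(\theta)-y(0)\cos\theta\big)\ge\frac{\sin\theta}{\beta}\,(\beta^2-\delta\dot r^+)>0,$$
because
$$\beta^2-\delta\dot r^+=\langle w^+-w^-,w^+\rangle=\tfrac12\|w^+-w^-\|^2 .$$

In $Q_{j-1}$, measure the angle backwards from $e_j$. The same computation applies, with $\alpha^2+\delta\dot r^-=\frac12\|w^+-w^-\|^2$.

One piece remains. For $j=2$, the force need not be central on the part of $Q_1$ with $\theta<\pi/4$. There $X_2/X_0<1/\sqrt2<\tanh1\le\tanh r_2$, so $m_2>0$ directly. This proves the claim.

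**The walls.** Let $\sigma_j$ be the signed distance to $\{m_j=0\}$, taken positive where $m_j<0$. Set
$$f_M=U+\sum_j\psi(M\sigma_j).$$
By the claim, the added terms vanish at $o$ and $x_0$. The path meets each wall exactly once, transversally and away from the other walls. At such a contact, a stiff wall acts in the limit as an elastic reflection (Appendix A). This gives uniform convergence. The last assertion follows from $f_M\ge U$. ∎

### 4.2 Renewing the angular momentum

**Conserved Quantity.** In a central potential, $t^vJ$ is constant. Rule 2 also lets us preserve it as closely as we like across an axis: we keep the speed and decrease $\dot r$ by an arbitrarily small amount.

Call a time $t$ *loaded with slope $g$* if the path continues from it under the potential $g\psi(r)$, and
$$E\le gR,\qquad J\ge\sqrt g\,e^{R/3},\qquad t\sqrt g\ge1 .$$
Throughout this subsection, $R$ is large in terms of $v$.

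We use one estimate twice. Suppose that during $[a,b]$ the path stays in one quadrant, with $r\ge2$, $\partial_rf\ge1$, $V\le\sqrt{2R}$ and $0<J\le J_{\max}$. Integrating (4) gives
$$b-a\le2J_{\max}\big(\theta(b)-\theta(a)\big)+\big(2+v\ln(b/a)\big)\sqrt{2R}. \tag{8}$$

**Lemma 2.** *On the trajectory of Section 3, the time $t=R$ is loaded with slope $1$.*

*Proof.* By the proof of Theorem 1, the path stays in $Q_1$ with $r\ge R/2$ until time $R$. Inequality (7) gives $J(R)\ge e^{R/3}$, and (2) gives $E\le R$.

It remains to show that the path has passed the diagonal, after which $\psi(\sigma)$ stays zero. The initial angle to the diagonal is $O(e^{-R})$. The energy bound gives $J\le\sqrt{2R}\sinh(R+2)$. If the diagonal had not been passed, (8) on $[1,R]$ would give $R-1=O(v\sqrt R\ln R)$, which is false. ∎

**Lemma 3.** *Let $t_0$ be loaded with slope $g$. The path can be continued, with the same slope, to a time $t_1\ge e^{R/(4v)}t_0$ at which $\psi(r)>R/(14v)$. It can then be continued to a loaded time with slope $g'\in[g/(14v),\,g]$. Throughout, $r\le R+3/2$.*

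*Proof.* Rescale time so that $g=1$, and put $K=e^{R/(12v)}$.

**Orbit.** Continue with slope $1$. Choose the reflections so that $J(t)$ stays within a factor $2$ of $J(t_0)(t_0/t)^v$. Let $t_1$ be the time at which this expression equals $K$. Then
$$t_1\ge e^{R/(4v)}t_0\ge K^3 .$$
Until time $2t_1$ we have $\sinh r\ge K/(2^{v+1}\sqrt{2R})$. Hence $r\ge R/(13v)$ and $\psi(r)>R/(14v)$. The angular speed is bounded, so only finitely many axes are met.

Some axis is reached during $[t_1,2t_1]$. Otherwise (8) would give $K^3\le2\pi K+(2+v)\sqrt{2R}$, which is false. Stop at the first such axis, say $e_j$. Let $E_1\in[R/(14v),R]$ be the energy there, and define $g'=E_1/R$.

From now on the friction is at most $v/K^3$. By (2), the energy stays above $0.99E_1$ for the next $2R$ units of time. The remaining steps fit within this period.

**Dive.** Consider first a purely radial departure from $e_j$ towards $o$. The speed increases at rate at least $1/2$ while $r\ge2$, and it is at least $1$ afterwards. This path passes through $o$ within time $2\sqrt R+2$.

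We depart instead into $Q_j$, at a small angle $\varepsilon>0$ from the inward direction. Rule 2 holds for small $\varepsilon$, because the incoming tangential speed is positive. By continuous dependence, the path meets $e_{j+1}$ at a positive radius $r_\varepsilon$ that tends to $0$ with $\varepsilon$. Its direction there tends to $-e_j$, so $\dot r/V\to0$.

**Turn.** Cross $Q_{j+1}$ along the geodesic to the point of $e_{j+2}$ at radius $r_\varepsilon$. As $\varepsilon\to0$, this segment leaves with $\dot r/V\to-1/\sqrt2$ and arrives with $\dot r/V\to1/\sqrt2$. So rule 2 holds on $e_{j+1}$. The segment lies in $\{r<1\}$, where there is no force, and rule 3 lets us lower the slope to $g'$.

**Climb.** Leave $e_{j+2}$ at an angle $a\in[\pi/3,2\pi/3]$ from the outward direction. Then $\dot r/V\le1/2$, so rule 2 holds.

Follow the motion under $g'\psi(r)$ in the whole plane containing $Q_{j+2}$. As $\varepsilon\to0$, it converges in $C^1$, uniformly in $a$, to radial motion from $o$ at polar angle $a$. That radial motion has kinetic energy at least $0.49E_1$ while $r\le R/2$. So it crosses radius $R/2$ within time $R$, with $\dot r\ge2$.

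For small $\varepsilon$, the polar angle at which our path crosses radius $R/2$ is therefore continuous in $a$ and close to $a$. Choose $a$ so that this angle is $\pi/2$. Since $\theta$ is increasing, the path stays in $Q_{j+2}$. It meets $e_{j+3}$ at radius $R/2$ with $\dot r\ge1$.

Finally, leave $e_{j+3}$ tangentially, as rule 2 allows. Now $J\ge\sinh(R/2)\ge\sqrt{g'}e^{R/3}$, $E\le g'R$ and $t\sqrt{g'}\ge K^3/\sqrt{14v}\ge1$. So this time is loaded with slope $g'$.

At every stage the energy is at most $R$ times the current slope. This gives $r\le R+3/2$. ∎

*Proof of Theorem 2.* Start from Lemma 2 and apply Lemma 3 repeatedly. Stop at the time $T=t_1$ of the $k$-th application. Then $T\ge e^{kR/(4v)}$, and the potential energy is strictly greater than
$$R\,(14v)^{-k}\ge R\,T^{-p}.$$
Apply Lemma 1 with $M$ sufficiently large. ∎

**Implications.** Fix $v\ge1$ and any exponent $c>0$. For large $R$, there is no bound $f(x(t))-f^*\le C/t^c$ with $C$ depending only on $v$, $R$ and the initial error. The dimension and smoothness constant in Theorem 2 depend on $T$. The theorem concerns uniform guarantees like Proposition 1, and makes no claim about the eventual behavior on one fixed finite-dimensional function.

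## 5 Dilation Symmetry Leads To The Optimal Rate

We now allow arbitrary friction. We use the half-space model, in which $\mathbb H^{n+1}$ consists of the pairs $(z,h)\in\mathbb R^n\times(0,\infty)$ with metric $(|dz|^2+dh^2)/h^2$.

**Symmetry.** Fix $0<s\le1/2$, a unit vector $\xi\in\mathbb R^n$, and a symmetric matrix $B$ with $2sI\preceq B\preceq I$. For $R\ge1$ define
$$q(z)=(z-\xi)^\top B(z-\xi),\qquad \eta=\frac{s}{1-s}\,e^{2-2R},$$
$$f(z,h)=\tfrac12\ln\big(h^2+q(z)+\eta\big)-(1-s)\ln h. \tag{9}$$
Dilation by $c$ about $(\xi,0)$ is an isometry. Without the small cutoff $\eta$, it would change $f$ by exactly $s\ln c$. Thus the same problem repeats at every scale until the minimizer is reached.

**Lemma 4.** *The function (9) is convex and $\frac32$-smooth. Its minimizer is within distance $R$ of $x_0=(0,1)$, and*
$$f(z,h)-f^*\ge s\,\big(R-1+\ln|z-\xi|\big). \tag{10}$$

*Proof.* Put $D=h^2+q+\eta$, $a=h^2/D\in(0,1)$ and $b=hB(z-\xi)/D$. In the orthonormal frame $(h\partial_z,h\partial_h)$, the gradient is $(b,\ a-1+s)$. The Riemannian Hessian is
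$$\begin{pmatrix}h^2f_{zz}-hf_hI&h^2f_{zh}+hf_z\\ (h^2f_{zh}+hf_z)^\top&h^2f_{hh}+hf_h\end{pmatrix}
=\begin{pmatrix}aB-2bb^\top+(1-a-s)I&(1-2a)b\\ (1-2a)b^\top&2a(1-a)\end{pmatrix}.$$
Cauchy–Schwarz gives $bb^\top\preceq(h^2q/D^2)B\preceq a(1-a)B$. The Schur complement of the positive lower right entry is therefore
$$aB+(1-a-s)I-\frac{bb^\top}{2a(1-a)}\ \succeq\ \tfrac12B-sI\ \succeq\ 0 .$$
This proves convexity. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, which here is at most $1+\frac12$.

For fixed $z$, the minimum over $h$ is attained at $h^2=(q+\eta)(1-s)/s$. It equals $\frac s2\ln(q+\eta)$ plus a constant. So the minimizer is $(\xi,e^{1-R})$. A horizontal segment of length $1$ followed by a vertical segment of length $R-1$ joins $x_0$ to it. Finally,
$$f-f^*\ge\tfrac s2\ln(1+q/\eta),$$
and (10) follows from $q\ge2s|z-\xi|^2$ and $\eta\le2se^{2-2R}$. ∎

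By (10), reaching an error that is a small multiple of $sR$ requires locating $\xi$ to precision $e^{-\Omega(R)}$.

### 5.1 Arbitrary friction

**Theorem 3.** *Let $R\ge10$, $T>0$ and $d=\lfloor R/10\rfloor+2$. There is a $C^\infty$ convex function on $\mathbb H^d$ with bounded Hessian and a minimizer within distance $R$ of $x_0$, such that for every friction $\gamma$ the solution of (1) satisfies*
$$f(x(t))-f^*\ge\frac{R^3}{4000\,T^2}\qquad\text{for all } t\le T .$$
*The bound also holds if the velocity is reset to zero finitely many times.*

*Proof.* Let $m=\lfloor R/10\rfloor$ and $n=m+1$. Use (9) with
$$s=\tfrac14,\qquad B=\operatorname{diag}(b_0,\dots,b_m),\qquad b_i=\frac{m+i}{2m},\qquad \xi_i=\frac1{\sqrt{m+1}} .$$
We will show that
$$|z(t)-\xi|\ge e^{-5m}\qquad(t\le m). \tag{11}$$
Then (10) gives $f-f^*\ge R/10$ on $[0,m]$. Multiplying $f$ by $(m/T)^2$ and using $m\ge R/20$ proves the theorem. By Appendix B, it suffices to prove (11) for $\gamma$ continuous on $[0,m]$ and without resets.

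**A linear equation.** Fix the trajectory, so that $h$, $D$, $a$ and $V$ are functions of time. For $\lambda\in\mathbb C$, let $\varphi(t,\lambda)$ solve
$$\frac{d}{dt}\Big(\frac{e^\Gamma}{h^2}\,\dot\varphi\Big)=-\lambda\,\frac{e^\Gamma}{D}\,\varphi,\qquad\varphi(0)=1,\quad\dot\varphi(0)=0. \tag{12}$$
The Euler–Lagrange equation for $z_i$ gives $z_i(t)-\xi_i=-\xi_i\,\varphi(t,b_i)$.

Fix $0<\tau\le m$. With the added condition $\varphi(\tau)=0$, equation (12) is a regular Sturm–Liouville problem. We use the following classical facts (Coddington and Levinson, 1955). The zeros of $\varphi(\tau,\cdot)$ are simple and are the eigenvalues $0<\lambda_1<\lambda_2<\cdots$. The $j$-th eigenfunction has exactly $j-1$ zeros in $(0,\tau)$.

The Picard series of (12) shows that $\varphi(\tau,\cdot)$ is entire of order at most $1/2$, and $\varphi(\tau,0)=1$. Hadamard's factorization theorem therefore gives
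$$\varphi(\tau,\lambda)=\prod_j(1-\lambda/\lambda_j). \tag{13}$$

**Counting zeros.** The function $u=1/h$ has Hessian $uI$. Along (1) it therefore satisfies
$$\ddot u+\gamma\dot u=(V^2+a-1+s)\,u .$$
Combining this with (12), for $\lambda>0$ the function $Y=\varphi/h$ satisfies $\dot Y(0)=0$ and
$$\ddot Y+\gamma\dot Y+k(t)Y=0,\qquad k=\lambda a+1-a-s-V^2\le\kappa:=\max(\lambda,1).$$

Take $\lambda=\lambda_j$. The zeros of $Y$ divide $[0,\tau]$ into $j$ intervals. On each of them, $|Y|$ attains its maximum $A$ at a time $t_*$ with $\dot Y(t_*)=0$. Say $Y\ge0$ on the interval. Then $\frac{d}{dt}(e^\Gamma\dot Y)\ge-e^\Gamma\kappa A$. Because $\Gamma$ is nondecreasing, integrating twice gives
$$Y(t)\ge A\big(1-\kappa(t-t_*)^2/2\big)$$
from $t_*$ until the next zero. Each interval thus has length at least $\sqrt{2/\kappa}$, and
$$\max(\lambda_j,1)\ge2j^2/\tau^2\ge 2j^2/m^2. \tag{14}$$

**Interpolation.** By (14), at most $m$ eigenvalues are at most $2$. The others satisfy
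$$\sum_{\lambda_j>2}\frac1{\lambda_j}\le\sum_{j\ge1}\min\Big(\frac12,\frac{m^2}{2j^2}\Big)\le m .$$
Since $1-w\ge e^{-2w}$ on $[0,\frac12]$, their factors in (13) have product at least $e^{-2m}$ for $\lambda\in[\frac12,1]$.

The remaining factors form a polynomial $P$ of degree at most $m$ with $P(0)=1$. Lagrange interpolation at $b_0,\dots,b_m$ gives
$$1\le\max_i|P(b_i)|\sum_{i=0}^m\frac{(2m)^m}{i!\,(m-i)!}\le(4e)^m\max_i|P(b_i)| .$$
Hence $|z(\tau)-\xi|\ge(m+1)^{-1/2}(4e)^{-m}e^{-2m}\ge e^{-5m}$, which is (11). ∎

**Implications.** The function is chosen before the friction. The theorem therefore covers feedback laws, and even frictions designed with full knowledge of $f$. Together with Proposition 1, it shows that the optimal dimension-free rate of (1) is $\Theta(\zeta R^2/T^2)$ for $R\ge10$.

### 5.2 First-order methods

The value and gradient of (9) at $(z,h)$ are determined by $h$, $q(z)$ and $\nabla q(z)$. So we can insert the classical hard quadratic and resisting oracle of Euclidean optimization (Nemirovski and Yudin, 1983; Nesterov, 2004).

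**Theorem 4.** *Let $R\ge10$, $L>0$ and $N\ge R/7$. Consider any deterministic algorithm on $\mathbb H^{4N+3}$ that makes $N$ value and gradient queries. There is an $L$-smooth convex function, with a minimizer within distance $R$ of $x_0$, for which its output $\hat x$ satisfies*
$$f(\hat x)-f^*\ge\frac{LR^3}{2000\,N^2}.$$

*Proof.* Put
$$k=2N+1,\qquad n=2k,\qquad\sqrt\mu=\frac R{14N}\le\frac12,\qquad\varrho=\frac{1-\sqrt\mu}{1+\sqrt\mu}.$$
Let $A$ be the $n\times n$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\varrho)$. Then $B_0=\mu I+\frac{1-\mu}4A$ satisfies $\mu I\preceq B_0\preceq I$.

Let $\bar\xi$ be the unit vector proportional to $(1,\varrho,\dots,\varrho^{n-1})$. The identity $4\mu\varrho=(1-\mu)(1-\varrho)^2$ shows that $B_0\bar\xi$ is supported on the first coordinate. Let $q_0(z)=(z-\bar\xi)^\top B_0(z-\bar\xi)$. If $z$ is supported on the first $i$ coordinates, then $\nabla q_0(z)$ is supported on the first $i+1$.

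Use (9) with $s=\mu/2$ and $q(z)=q_0(O^\top z)$, multiplied by $2L/3$. The columns $u_1,u_2,\dots$ of the orthogonal matrix $O$ are chosen as the algorithm runs. At the $i$-th query, choose $u_{2i-1}$ so that the query's $z$-component lies in the span of $u_1,\dots,u_{2i-1}$. Then choose any further orthonormal vector $u_{2i}$. The answer depends only on these columns, so it is consistent with every completion of $O$.

Treat the output as query $N+1$. The last $k$ coordinates of $O^\top\hat z$ then vanish. With $\xi=O\bar\xi$, this gives
$$|\hat z-\xi|^2\ge\frac{\varrho^{2k}}{1+\varrho^{2k}}\ge\frac{\varrho^{2k}}2 .$$
We have $\ln(1/\varrho)\le2.2\sqrt\mu$ and $k\le3N$. By (10), the error is at least
$$\frac{2L}3\cdot\frac\mu2\Big(R-1.35-\frac{6.6}{14}R\Big)\ge\frac{L\mu R}{9}=\frac{LR^3}{1764\,N^2}.\qquad∎$$

**Implications.** For $\epsilon\le c/R$, with $c$ a universal constant, reaching accuracy $\epsilon LR^2$ requires $\Omega(\sqrt{\zeta/\epsilon})$ queries.

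## 6 Conclusions

Uniform guarantees for momentum in hyperbolic space must depend on curvature. A friction that ignores it can leave the particle in orbit for exponentially long, and in high dimension this delay can be repeated arbitrarily often. Raising the friction restores acceleration, at a cost of a factor $\zeta$ in the rate. Neither another friction law nor a deterministic first-order algorithm can avoid that factor.

Three questions remain open here.

**The friction threshold.** Proposition 1 gives a dimension-free $1/t^2$ bound for $v$ of order $R$, and Theorem 2 excludes one for fixed $v$ and large $R$. We do not determine the smallest $v$ for which such a bound exists.

**Dependence on dimension.** Theorem 2 spends one coordinate per quarter turn. How fast does the worst-case constant grow with $d$ when coordinates are reused?

**Randomized algorithms.** Theorem 4 is proved for deterministic methods. Its reduction would also transfer any randomized lower bound for locating the minimizer of a quadratic whose minimum value is known.

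## Appendix A: From Stiff Walls to Reflections

We give the standard penalty argument used in Lemma 1. All implied constants are independent of $M$.

By (2), the trajectories of $f_M$ have speed at most $\sqrt{2R}$. Suppose one reaches $\{\sigma_j=0\}$ at a time $t_*>0$ with normal velocity $w>0$, away from the other walls. During the contact,
$$\ddot\sigma_j=-M\psi'(M\sigma_j)+O(1).$$
The rescaled depth $Z(\tau)=M\sigma_j(x_M(t_*+\tau/M))$ therefore satisfies
$$Z''=-\psi'(Z)+O(1/M),\qquad Z(0)=0,\quad Z'(0)=w .$$
Without the error term, $Z$ returns to $0$ in finite time with velocity $-w$. By continuous dependence, the actual contact lasts $O(1/M)$ and ends with normal velocity $-w+O(1/M)$.

The total impulse from the wall is $O(1)$, and its direction $\nabla\sigma_j$ varies by $O(1/M)$ during the contact. So the position and the tangential velocity change by $O(1/M)$. In the limit, this is an elastic reflection.

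Between contacts, $f_M=U$ does not depend on $M$. The billiard path has finitely many contacts, all transversal, and otherwise lies strictly inside every wall. Continuous dependence and induction over the contacts give uniform convergence of the positions on $[0,T]$.

## Appendix B: Singular Friction and Resets

Let $w$ be the vector of velocity components in the frame $(h\partial_z,h\partial_h)$. Equation (1) has the form $\dot w=-\gamma w+F(x,w)$, with $F$ smooth. Starting from rest, this is equivalent to
$$w(t)=\int_0^tG(t,u)\,F(x(u),w(u))\,du,\qquad G(t,u)=\exp\Big(-\int_u^t\gamma\Big)\in[0,1].$$
A reset between $u$ and $t$ replaces $G(t,u)$ by $0$.

Choose continuous frictions $\gamma_\ell\ge0$ on $[0,m]$ that converge to $\gamma$ in $L^1$ on compact subsets of $(0,m]$. At each reset time, add a bump whose width tends to $0$ and whose integral tends to infinity. The corresponding kernels $G_\ell$ converge to $G$ almost everywhere.

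By (2), all positions and velocities lie in one compact set, on which $F$ is Lipschitz. Dominated convergence and Grönwall's inequality then show that the positions converge uniformly. Hence (11) passes to the limit.
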